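\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{EXAMPLE}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\proj}{\mathtt{proj}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mlrf}{M$\Phi$RF}

\title{Emptiness of the Multiphase Limit Is Undecidable over the
Rationals and Characterizes Termination over the Reals}
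\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiphase algorithm of Ben-Amram, Dom\'enech and Genaim shrinks
the transition polyhedron of a single-path linear-constraint loop
until it is empty, which yields a multiphase ranking function, or
stable, which yields a recurrent set. If neither happens, the
polyhedra decrease to a limit. Its authors asked whether this limit
is empty exactly for terminating loops, and whether a nonempty limit
is a recurrent set.
We show that over the rationals both answers are negative, and that
emptiness of the limit is $\Pi^0_2$-complete, already for 13
variables, although termination is known to be coNP-complete.
The proof uses the rationality of a state to impose an initial
condition on a loop that has none. It also shows that it is
$\Pi^0_2$-complete whether a terminating rational loop with 11
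variables has an iteration bound, that is, any finite bound on the
length of runs as a function of the initial state.
Two positive results complete the picture. Over the reals both
answers are affirmative, and over the rationals a nonempty limit
still implies nontermination.
\end{abstract}

\section{Introduction}

A termination analyzer is expected to justify its verdict. The usual
evidence for termination is a ranking function. The usual evidence for
nontermination is a recurrent set, a set within which the program can
run forever. A method that searches for both at once is attractive,
because the failure of one search guides the other. This article
determines how far one such method can be taken.

The programs under study are \emph{single-path linear-constraint
loops} (SLC loops). An iteration of such a loop may change the state
$\vec x$ to any $\vec x'$ that satisfies a fixed conjunction of linear
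inequalities, and a run may begin at any state. A deterministic
example is the Fibonacci loop
\begin{equation}\label{eq:fib}
\mathtt{while}~(x_1\ge 1)~\mathtt{do}~x_1'=x_1+x_2,\ x_2'=x_1 .
\end{equation}

Many SLC loops can be shown to terminate by a \emph{multiphase ranking
function} (\mlrf), a tuple of affine functions that rank successive
phases of a run. A \mlrf{} also gives a linear \emph{iteration bound},
which limits the length of a run in terms of its first
state~\cite{BG17}. Ben-Amram, Dom\'enech and Genaim~\cite{BDG} search
for \mlrf{}s by repeatedly discarding every transition on which some
affine function decreases, among the functions that are nonnegative on
all states still enabled. If no transition is left after finitely many
rounds, the loop has a \mlrf. If the process stabilizes on a nonempty
set, that set is recurrent, and of a special kind that they call
\emph{monotonic}. The process may also go on forever. In all cases it
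defines a \emph{limit}, the set $\cQ_\omega$ of transitions that are
never discarded.

They raise three questions~\cite[Sections 3.2 and 3.3]{BDG}.
\begin{enumerate}
\item[(Q1)] Does every nonterminating loop have a monotonic recurrent
set?
\item[(Q2)] Is $\cQ_\omega$ empty exactly when the loop terminates?
\item[(Q3)] Is a nonempty $\cQ_\omega$ always a recurrent set?
\end{enumerate}
Positive answers would mean that the algorithm lacks only a way of
passing to the limit. Recent results might encourage this view.
Termination of SLC loops is now known to be decidable, and in fact
coNP-complete, over both the reals and the
rationals~\cite{KOW,WT,ZZG}. The existence of a \mlrf, which is the
question whether \emph{some finite} round leaves nothing, is
coNP-complete as well~\cite{ZZG}.

Our main result is that over the rationals, the primary setting
of~\cite{BDG}, the limit is much harder than either problem.
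Its emptiness is $\Pi^0_2$-complete, already for loops with 13
variables (Theorem~\ref{thm:limit}). Every loop produced by the
reduction refutes (Q1). Each also refutes one of (Q2) and (Q3), and
it is undecidable which.

The obstacle to such a lower bound is that an SLC loop has no initial
state from which a simulation could be started. We overcome it with
five extra variables. They force a certain vector onto an irrational
line one step after the run begins. If the first state is rational,
the vector must then vanish, and this switches on an initial
condition. Later it is free to grow along the line, and the condition
is switched off.

This construction has a second consequence, whose statement does not
involve the algorithm. For terminating rational loops with 11
variables, it is $\Pi^0_2$-complete whether there is any iteration
bound at all. Moreover, the bounds that do exist can be made to grow
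faster than any prescribed computable function
(Theorem~\ref{thm:bound}).

We also prove that the remaining cases of the three questions have
positive answers. Over the reals all three do
(Theorem~\ref{thm:real}). Over the rationals one direction of (Q2)
holds, since every transition of the limit starts an infinite rational
run (Theorem~\ref{thm:sound}).

Section~\ref{sec:prelim} fixes notation and recalls the algorithm.
Section~\ref{sec:bounds} presents the construction and applies it to
iteration bounds, and Section~\ref{sec:limit} derives the lower bound
for the limit. The positive results are in Section~\ref{sec:pos}.
Section~\ref{sec:conc} concludes and discusses related work.

\section{Preliminaries}\label{sec:prelim}

This section collects the definitions and the published results on
which the proofs depend.

\subsection{Polyhedra}

Polyhedra are taken as subsets of $\reals^n$. A polyhedron is
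\emph{rational} if it is specified by non-strict linear inequalities
with rational coefficients. We write $\Rat(S)$ for the set of rational
points of $S$, $\|\cdot\|$ for the maximum norm, and $\vec v[i]$ for
the $i$-th coordinate of $\vec v$. We use three standard
facts~\cite{Sch}. The rational points of a rational polyhedron are
dense in it. A linear form that vanishes on the recession cone of a
nonempty polyhedron is bounded on that polyhedron. The convex hull of
finitely many rational polytopes is a rational polytope, and its
constraints can be computed.

\subsection{Loops and Iteration Bounds}

An SLC loop with $n$ variables is a rational polyhedron
\[
\cQ\equiv[A\vec x+A'\vec x'\le\vec c]\subseteq\reals^{2n},
\]
where the guard is included among the rows. A \emph{run} is a finite
or infinite sequence of states with $(\vec x_t,\vec x_{t+1})\in\cQ$.
Its \emph{length} is its number of transitions. The \emph{slack} of
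row $i$ at time $t$ is $(\vec c-A\vec x_t-A'\vec x_{t+1})[i]$.
Runs are real unless we say otherwise. For
$\mathbb K\in\{\rats,\reals\}$, the loop \emph{terminates over
$\mathbb K$} if it has no infinite run in $\mathbb K^n$.

\begin{definition}
A state is \emph{unbounded} if it starts runs of every finite length.
An \emph{iteration bound over $\mathbb K$} is a function
$\beta:\mathbb K^n\to\nats$ such that every run in $\mathbb K^n$ from
$\vec x$ has length at most $\beta(\vec x)$.
\end{definition}

The runs of length $k$ from a rational state form a rational
polyhedron, so there is a rational one whenever there is a real one.
Hence a loop has an iteration bound over $\rats$ iff it has no
rational unbounded state.

The next fact is well known; see, e.g., \cite[Lemma 4]{KOW}.

\begin{lemma}\label{lem:linear}
If the relation $H\subseteq\reals^{2n}$ is a linear subspace, then
every state that starts an $H$-run of length $n$ starts an infinite
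one.
\end{lemma}

\begin{proof}
The states that start a run of length $k$ form a subspace $V_k$. These
subspaces decrease, and $V_k$ determines $V_{k+1}$. So $V_n=V_{n+1}$,
and every state of $V_n$ has a successor in $V_n$.
\end{proof}

The following theorem is needed only in Section~\ref{sec:pos}.

\begin{theorem}[Karimov, Ouaknine and Worrell
{\cite[Theorem 1]{KOW}}]\label{thm:kow}
An SLC loop that does not terminate over $\reals$ has an infinite run
of the form $\vec x_t=\sum_j\mu_j^t\,\vec p_j(t)$, where the sum is
finite, the $\mu_j\ge1$ are real, and the $\vec p_j$ are real vector
polynomials.
\end{theorem}

\subsection{The Multiphase Algorithm and Its Limit}

Let $F(\cQ)$ be the set of $(\vec x,\vec x')\in\cQ$ such that
$\rho(\vec x')\ge\rho(\vec x)$ for every affine function $\rho$ that
is nonnegative on $\proj_{\vec x}(\cQ)$. The algorithm of~\cite{BDG}
computes the iterates $F^k(\cQ)$, and its limit is
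\[
\cQ_\omega=\bigcap_{k\ge0}F^k(\cQ).
\]
By Farkas' lemma, the functions $\rho$ are generated by finitely many
rational ones, the same over both fields. Thus each iterate is a
rational polyhedron, and the limit of the algorithm over the rationals
is $\Rat(\cQ_\omega)$.

Substituting $\vec x'=\vec x+\vec y$ gives the \emph{displacement
polyhedron} $\cR$. We also need its homogeneous version $\cC$, which
we regard as a loop in its own right:
\[
\cR\equiv[(A+A')\vec x+A'\vec y\le\vec c],\qquad
\cC\equiv[(A+A')\vec y+A'\vec y'\le\vec 0].
\]

\begin{lemma}[{\cite[Section 5]{BDG}}]\label{lem:disp}
$(\vec x,\vec x+\vec y)\in F^k(\cQ)$ iff $(\vec x,\vec y)\in\cR$ and
$\vec y$ starts a $\cC$-run of length $k$.
\end{lemma}

In particular, a transition belongs to $\cQ_\omega$ iff its
displacement is an unbounded state of~$\cC$.

\subsection{Recurrent Sets}

\begin{definition}
A nonempty set $S\subseteq\cQ\cap\mathbb K^{2n}$ is a \emph{recurrent
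set over $\mathbb K$} if
$\proj_{\vec x'}(S)\subseteq\proj_{\vec x}(S)$. It is \emph{monotonic}
if, in addition, every affine function $\rho$ over $\mathbb K$ that is
nonnegative on $\proj_{\vec x}(S)$ satisfies
$\rho(\vec x')\ge\rho(\vec x)$ on $S$.
\end{definition}

We do not require $S$ to be polyhedral or convex. A monotonic
recurrent set that lies in $F^k(\cQ)$ also lies in $F^{k+1}(\cQ)$, so
every monotonic recurrent set is contained in $\cQ_\omega$.

\section{A lower bound for iteration bounds}\label{sec:bounds}

Our goal in this section is a loop that terminates over the rationals,
and that has a rational unbounded state iff a given machine emits only
finitely many signals. The loop simulates the machine and decrements a
counter at each signal. There are two difficulties: the run may start
anywhere, and a convex relation allows mixtures of the machine's
instructions. Section~\ref{sec:init} deals with the first and
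Section~\ref{sec:sim} with the second. Section~\ref{sec:combine}
combines them.

\subsection{Forcing an initial state}\label{sec:init}

Consider the matrix
\[
G=\begin{pmatrix}0&2\\2&-2\end{pmatrix}.
\]
Its eigenvalues are $\lambda=\sqrt5-1$ and $\bar\lambda=-\sqrt5-1$,
with eigenvectors $\vec e=(1,\lambda/2)$ and
$\bar{\vec e}=(1,\bar\lambda/2)$. We have $1<\lambda<|\bar\lambda|$ and
$\|\vec e\|=1$. The line $L=\reals\vec e$ contains no rational point
other than $\vec 0$. The first lemma is a variant of an argument of
Braverman~\cite{Bra}.

\begin{lemma}\label{lem:line}
Let $\vec v_t,\vec w_t\in\reals^2$ satisfy
$\vec v_{t+1}=G\vec v_t+\vec w_t$, $\vec w_{t+1}=G\vec w_t$ and
$\vec v_t[1]\ge0$ for all $t\ge0$. Then $\vec v_0,\vec w_0\in L$.
\end{lemma}

\begin{proof}
Write $\vec v_0=a\vec e+\bar a\bar{\vec e}$ and
$\vec w_0=b\vec e+\bar b\bar{\vec e}$. From
$\vec v_t=G^t\vec v_0+tG^{t-1}\vec w_0$ we get
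\[
\vec v_t[1]=(a\lambda+bt)\lambda^{t-1}
 +(\bar a\bar\lambda+\bar bt)\bar\lambda^{t-1}.
\]
Unless $\bar a=\bar b=0$, the second term eventually dominates and
alternates in sign.
\end{proof}

Let $\cP$ be a loop with states $(\vec z,\xi)$, where $\xi$ is a
single variable. Let $\vec z^*$ be a rational vector and $K$ a
positive integer such that $\|\vec z-\vec z^*\|\le K$ in every enabled
state of $\cP$. We add five variables, $\vec v,\vec w\in\reals^2$ and
$u\in\reals$, and define the SLC loop $\cN$ by
\begin{equation}\label{eq:N}
\begin{gathered}
(\vec z,\xi,\vec z',\xi')\in\cP,\qquad
\|\vec z-\vec z^*\|\le\vec v'[1],\\
\vec v'=G\vec v+\vec w,\qquad
\|\vec w'-G\vec w\|\le u,\qquad u'=0 .
\end{gathered}
\end{equation}
Thus $\vec w$ may be perturbed in the first step of a run, and in no
other.

\begin{lemma}\label{lem:init}
The loop $\cN$ has the following properties.
\begin{enumerate}
\item[(i)] If a rational state $(\vec z,\xi,\vec v,\vec w,u)$ is
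unbounded for $\cN$, then $\vec z=\vec z^*$ and $(\vec z^*,\xi)$ is
unbounded for $\cP$.
\item[(ii)] If $(\vec z^*,\xi)$ starts a $\cP$-run of length $k$, then
$(\vec z^*,\xi,\vec 0,\vec 0,K)$ starts an $\cN$-run of length $k$.
\item[(iii)] On an infinite rational run of $\cN$, $\vec z_t=\vec z^*$
for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
On any run, $u_t=0$ and $\vec v_t[1]\ge0$ for $t\ge1$. So from time $1$
on, $\vec v_t$ and $\vec w_t$ obey the conditions of
Lemma~\ref{lem:line} for as long as the run lasts.

(i) The vector $\vec v_1=G\vec v+\vec w$ is rational, and is the same
in all runs from the given state. Let $W_k$ be the set of $\vec w_1$
with $\|\vec w_1-G\vec w\|\le u$ for which the recurrences, started at
$(\vec v_1,\vec w_1)$, give $\vec v_t[1]\ge0$ for $1\le t\le k$. These
sets are compact and decreasing. They are nonempty because the state
is unbounded, so they have a common point. Applying
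Lemma~\ref{lem:line} to it gives $\vec v_1\in L$, and hence
$\vec v_1=\vec 0$. The first transition now requires
$\|\vec z-\vec z^*\|\le0$. The second claim holds because runs of
$\cN$ project to runs of $\cP$.

(ii) Follow the given $\cP$-run and choose $\vec w_1=K\vec e$. Then
$\vec v_{t+1}=t\lambda^{t-1}K\vec e$. The constraint
$\|\vec z_t-\vec z^*\|\le\vec v_{t+1}[1]$ reads $0\le0$ for $t=0$. For
$t\ge1$ it holds because its right-hand side is at least $K$.

(iii) By Lemma~\ref{lem:line}, the rational vectors $\vec v_1$ and
$\vec w_1$ lie on $L$, so both vanish. Then $\vec v_{t+1}=\vec 0$ and
$\vec z_t=\vec z^*$ for all $t\ge0$.
\end{proof}

\subsection{Simulating a machine}\label{sec:sim}

We use a machine model in which every instruction stretches the
numerical code of a configuration by the same factor.

\begin{definition}
A \emph{queue machine} has control states $0,\dots,m-1$ and letters
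$0,\dots,m-1$. It starts in a given state with a given nonempty queue.
Its table maps each pair $(q,a)$ to a tuple $(q',a',a'',\sigma)$ with
$\sigma\in\{0,1\}$. In state $q$, with $a$ at the front of the queue,
the machine removes $a$, appends $a'a''$, moves to $q'$, and
\emph{signals} if $\sigma=1$. The letter $0$ is a blank: the entry for
$(q,0)$ is $(q,0,0,0)$.
\end{definition}

Given a Turing machine that starts on the empty tape and signals in
designated states, we can construct a queue machine that emits the
same number of signals, none of them earlier. Indeed, the usual
simulation rotates the marked tape through a queue once per step, and
idles if the Turing machine halts. It can be arranged to remove one
letter and append at most two in each step, never emptying the queue.
We then pad each appended word to length two with a new letter $0$.
Reading a blank only delays the simulation.

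Fix a queue machine, and let $J=m^2$ and $B=28J^2$. Encode the
configuration with state $q$ and queue $a_0\cdots a_l$ by
\[
\alpha=mq+\sum_{i=0}^{l}a_iB^{-i},\qquad \theta=B^{-l}.
\]
Give the table entry for $(q,a)$ the index $j=mq+a$. If entry $j$
applies to the configuration, then $j\le\alpha\le j+\frac12$. If this
entry is $(q',a',a'',\sigma_j)$, the next configuration has the code
\begin{equation}\label{eq:step}
\alpha'=B\alpha+\gamma_j\theta+\delta_j,\qquad\theta'=\theta/B,
\end{equation}
where $\gamma_j=a'+a''/B\in[0,J]$ and $\delta_j=mq'-Bj$.

We extend the code to $\vec z=(\alpha,\theta,p_1,p_2,p_3)$, where
$(p_1,p_2,p_3)=(\alpha^2,\alpha\theta,\theta^2)$. All extended codes
lie in the box
\[
\cZ=[0,J]\times[0,1]\times[0,J^2]\times[0,J]\times[0,1].
\]
Let $\vec z^*$ be the extended code of the initial configuration.
Entry $j$ acts on extended codes by the affine map $T_j$ of $\reals^5$
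given by~\eqref{eq:step} and
\begin{align*}
p_1'&=B^2p_1+2B\gamma_jp_2+\gamma_j^2p_3
      +2\delta_j(B\alpha+\gamma_j\theta)+\delta_j^2,\\
p_2'&=p_2+(\gamma_jp_3+\delta_j\theta)/B,\qquad p_3'=p_3/B^2 .
\end{align*}
Let $\cH$ be the convex hull of the rational polytopes
\[
\cH_j=\{(\vec z,T_j\vec z,\sigma_j)\mid
 \vec z\in\cZ,\ T_j\vec z\in\cZ,\ j\le\alpha\le j+\tfrac12\},
\qquad 0\le j<J .
\]
The simulating loop $\cP$ has six variables:
\begin{equation}\label{eq:P}
\mathtt{while}~(\xi\ge0)~\mathtt{do}~(\vec z,\vec z',\xi-\xi')\in\cH .
\end{equation}
Every transition of $\cP$ satisfies $\theta'=\theta/B$ and
$p_3'=p_3/B^2$. The zero state is a fixed point of $\cP$, since
$\delta_0=\sigma_0=0$.

A transition of $\cP$ may mix several table entries. To detect this,
we define for an arbitrary $\vec z\in\cZ$
\[
D_1=\alpha^2-p_1,\quad D_2=\alpha\theta-p_2,\quad D_3=\theta^2-p_3,
\quad\Psi=D_1-|D_2| .
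\]
On $\cZ$ we have $\Psi\le J^2$, $|D_2|\le J$ and $|D_3|\le1$. The
definition of $T_j$ gives
\begin{equation}\label{eq:defects}
\begin{aligned}
D_1(T_j\vec z)&=B^2D_1(\vec z)+2B\gamma_jD_2(\vec z)
                +\gamma_j^2D_3(\vec z),\\
D_2(T_j\vec z)&=D_2(\vec z)+\gamma_jD_3(\vec z)/B .
\end{aligned}
\end{equation}
The next lemma says that mixing makes $\Psi$ positive, and that later
steps can only amplify it.

\begin{lemma}\label{lem:mix}
Let $(\vec z,\vec z',\sigma)=\sum_j\mu_j(\vec z_j,T_j\vec z_j,\sigma_j)$
be a convex combination whose $j$-th point is in $\cH_j$, and let
$\iota=\sum_{i<j}\mu_i\mu_j$. If $D_3(\vec z)=0$, then
$D_3(\vec z')=0$ and
\[
\Psi(\vec z')\ge B^2\Psi(\vec z)+\iota .
\]
\end{lemma}

\begin{proof}
The first claim follows from $D_3(\vec z')=D_3(\vec z)/B^2$.

For the second, regard $j$ as a random index with distribution $\mu$.
Any two quantities $U_j,V_j$ satisfy
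\[
\Cov(U_j,V_j)=\sum_{i<j}\mu_i\mu_j(U_i-U_j)(V_i-V_j).
\]
So if they range over intervals of lengths $a$ and $b$, their
covariance is at most $ab\,\iota$ in absolute value. Let
$\alpha_j,\theta_j$ be the first two coordinates of $\vec z_j$, and
$\alpha_j',\theta_j'$ those of $T_j\vec z_j$. Since
$|\alpha_i-\alpha_j|\ge\frac12$ for $i\ne j$, the same identity gives
$\Var(\alpha_j)\ge\iota/4$. Consequently
\begin{align*}
\E\,D_1(\vec z_j)&=D_1(\vec z)+\Var(\alpha_j)
   \ge D_1(\vec z)+\iota/4,\\
|\E\,D_2(\vec z_j)|&=|D_2(\vec z)+\Cov(\alpha_j,\theta_j)|
   \le|D_2(\vec z)|+J\iota,\\
|\E\,D_3(\vec z_j)|&=\Var(\theta_j)\le\iota .
\end{align*}
Now use $\E[UV]=\E U\,\E V+\Cov(U,V)$, together with
$\gamma_j\in[0,J]$, $D_2\in[-J,J]$ and $D_3\in[-1,1]$. This yields
\begin{gather*}
|\E[\gamma_jD_2(\vec z_j)]|\le J|D_2(\vec z)|+3J^2\iota,\\
|\E[\gamma_jD_3(\vec z_j)]|\le3J\iota,\qquad
|\E[\gamma_j^2D_3(\vec z_j)]|\le3J^2\iota .
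\end{gather*}
The points $T_j\vec z_j$ lie in $\cZ$, so $\Var(\alpha_j')\le J^2\iota$
and $|\Cov(\alpha_j',\theta_j')|\le J\iota$. By~\eqref{eq:defects},
\begin{align*}
D_1(\vec z')&=\E\,D_1(T_j\vec z_j)-\Var(\alpha_j')\\
 &\ge B^2D_1(\vec z)-2BJ|D_2(\vec z)|+(B^2/4-6BJ^2-4J^2)\,\iota,\\
|D_2(\vec z')|&=|\E\,D_2(T_j\vec z_j)-\Cov(\alpha_j',\theta_j')|
 \le|D_2(\vec z)|+5J\iota .
\end{align*}
Subtract the second estimate from the first. The lemma follows because
$2BJ+1\le B^2$ and
$B^2/4-6BJ^2-4J^2-5J=28J^4-4J^2-5J\ge1$.
\end{proof}

\begin{lemma}\label{lem:sim}
The state $(\vec z^*,\xi)$ is unbounded for $\cP$ iff the machine
signals at most $\xi$ times. If $N\in\nats$ and the $(N+1)$-st signal
is emitted in step $k$, then $(\vec z^*,N)$ starts a run of length $k$.
\end{lemma}

\begin{proof}
The extended codes of the machine's configurations, with $\xi$
decremented at each signal, form a run for as long as the guard holds.
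This proves the last claim and the ``if'' direction.

Suppose that $(\vec z^*,\xi)$ is unbounded. The state at time $t$ of
any run from it lies in the compact set $\cZ\times[\xi-t,\xi]$. As
$\cP$ is closed, a diagonal argument gives an infinite run. Write each
of its transitions as in Lemma~\ref{lem:mix}. Initially $D_3=\Psi=0$,
so $D_3=0$ and $\Psi\ge0$ throughout. If $\iota>0$ in some step, then
$\Psi$ becomes positive and grows by a factor of at least $B^2$ in
every later step, which contradicts $\Psi\le J^2$.

Hence every transition comes from a single $\cH_j$. The intervals
$[j,j+\frac12]$ are disjoint, so $\alpha$ determines $j$. By induction
the run follows the computation of the machine, and the guard implies
that there are at most $\xi$ signals.
\end{proof}

\subsection{Existence and growth of iteration bounds}
\label{sec:combine}

From now on, $\cN$ is the loop~\eqref{eq:N} built from the
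loop~\eqref{eq:P}, with $K=J^2$. It has 11 variables.

\begin{theorem}\label{thm:bound}
\leavevmode
\begin{enumerate}
\item[(i)] Deciding whether an SLC loop has an iteration bound over
$\rats$ is $\Pi^0_2$-complete. Hardness holds for loops with 11
variables that terminate over $\rats$.
\item[(ii)] For every computable $f:\nats\to\nats$ there is an SLC
loop with 11 variables that has an iteration bound over $\rats$ and
the following property. For fixed rational values of ten variables and
every value $N\in\nats$ of the eleventh, the state starts a rational
run of length at least $f(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The loop $\cN$ terminates over $\rats$. Indeed, on an infinite
rational run $\theta$ would be a positive constant by
Lemma~\ref{lem:init}(iii), contrary to $\theta'=\theta/B$. By
Lemma~\ref{lem:init}(i),(ii) and Lemma~\ref{lem:sim},
\begin{equation}\label{eq:key}
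\text{$\cN$ has a rational unbounded state}\iff
\text{the machine signals finitely often.}
\end{equation}

(i) A loop has an iteration bound over $\rats$ iff for every rational
$\vec x$ there is $k$ such that $\vec x$ starts no run of length $k$.
The innermost condition is decided by linear programming, so the
problem is in $\Pi^0_2$. For hardness, take a sentence
$\forall i\,\exists k\,\varphi(i,k)$ with $\varphi$ decidable. Let the
machine treat $i=0,1,\dots$ in turn, searching for $k$ and signaling
when it finds one. By~\eqref{eq:key}, the sentence is true iff $\cN$
has an iteration bound over $\rats$.

(ii) Let the machine, for $N=0,1,\dots$ in turn, compute $f(N)$, wait
$f(N)$ steps and signal. By~\eqref{eq:key}, $\cN$ has an iteration
bound over $\rats$. By Lemmas~\ref{lem:sim} and~\ref{lem:init}(ii),
the rational state $(\vec z^*,N,\vec0,\vec0,K)$ starts a run of length
$f(N)$, and therefore a rational run of that length.
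\end{proof}

\section{A lower bound for the limit}\label{sec:limit}

We now return to the multiphase algorithm. A small example shows why
its limit behaves differently over the two fields.

\begin{example}\label{ex:fib}
Loop~\eqref{eq:fib} runs forever from $(1,1)$. Its displacement is
$\vec y=\frac12G\vec x$, so
$\cC\equiv[\vec y[1]\ge0,\ \vec y'=\frac12G\vec y]$. By
Lemma~\ref{lem:line} with $\vec w_0=\vec0$, the unbounded states of
$\cC$ lie on $L$. A rational transition of $\cQ_\omega$ would thus
have $\vec y=\vec0$ and $\vec x=\vec0$, violating the guard. So
$\Rat(\cQ_\omega)=\emptyset$, and the loop has no monotonic recurrent
set over $\rats$. The cause is that passing to displacements subtracts
$1$ from both eigenvalues of the update, after which the negative one
dominates.\hfill$\Box$
\end{example}

The displacement representation lets us embed the runs of any loop in
the rounds of the algorithm. Given a loop
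$\cN\equiv[M\vec s+M'\vec s'\le\vec b]$, let $\cQ$ be the following
loop, which has two more variables $h$ and $g$:
\begin{equation}\label{eq:Q}
\mathtt{while}~(h\ge1)~\mathtt{do}~
M\vec s+M'(\vec s'-\vec s)\le h\vec b+g\vec 1,\ \ h'=2h,\ \ g'=g .
\end{equation}
Here $\vec1$ is the all-ones vector.

\begin{lemma}\label{lem:embed}
A transition of the loop~\eqref{eq:Q} belongs to $F^k(\cQ)$ iff
$(\vec s'-\vec s)/h$ starts an $\cN$-run of length $k$. Moreover,
$\Rat(\cQ_\omega)\ne\emptyset$ iff $\cN$ has a rational unbounded
state.
\end{lemma}

\begin{proof}
For this loop, $\cC$ is specified by
\[
h\ge0,\qquad M\vec s+M'\vec s'\le h\vec b+g\vec1,\qquad h'=h,\qquad
g'=0 .
\]
The displacement of a transition of $\cQ$ is $(\vec s'-\vec s,h,0)$
with $h\ge1$. On a $\cC$-run from this state, $h$ is constant and
$g=0$. Division by $h$ is therefore a bijection between these runs and
the $\cN$-runs from $(\vec s'-\vec s)/h$. Lemma~\ref{lem:disp} gives
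the first claim, and with it the ``only if'' part of the second.

Conversely, let $\vec s_0$ be a rational unbounded state of $\cN$. For
a large enough integer $g$, the pair $((\vec0,1,g),(\vec s_0,2,g))$ is
a rational transition of $\cQ$. By the first claim it lies in
$\cQ_\omega$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:limit}
Deciding whether $\Rat(\cQ_\omega)=\emptyset$ for a given SLC loop
$\cQ$ is $\Pi^0_2$-complete. Hardness holds for loops with 13
variables such that
\begin{enumerate}
\item[(i)] $\cQ$ has an infinite rational run, and even an integer
one; and
\item[(ii)] $\Rat(\cQ_\omega)$ contains no recurrent set, so $\cQ$ has
no monotonic recurrent set over $\rats$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Rat(\cQ_\omega)$ is empty iff every rational point is
missing from some $F^k(\cQ)$. By Lemma~\ref{lem:disp} this is a
$\Pi^0_2$ condition.

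For hardness, apply~\eqref{eq:Q} to the loop $\cN$ of
Section~\ref{sec:combine}, listing the valid inequality
$\theta'-\theta/B\le0$ among its rows. By Lemma~\ref{lem:embed},
$\Rat(\cQ_\omega)$ is empty iff $\cN$ has an iteration bound over
$\rats$. Hardness thus follows from the proof of
Theorem~\ref{thm:bound}(i). It remains to verify the two properties.

(i) Take $g=0$ and $h_t=2^t$. We need a sequence $\vec s_t$ with
\[
\bigl(\vec s_t/2^t,\ (\vec s_{t+1}-\vec s_t)/2^t\bigr)\in\cN
\qquad\text{for all }t.
\]
Let $\vec z,\xi,\vec w,u$ be zero at all times, and let
$\vec v_t=(I+G)^t(K,K)$. The constraints of $\cP$ hold because zero is
a fixed point of $\cP$. Those on the second line of~\eqref{eq:N} hold
because $\vec v_{t+1}-\vec v_t=G\vec v_t$. Finally, $\vec v_1=(3K,K)$
and $(I+G)^2=5I$, so
\[
(G\vec v_t)[1]=2\vec v_t[2]=2K\cdot5^{\lfloor t/2\rfloor}
\ge2^tK\ge2^t\|\vec z^*\| .
\]
This is the remaining constraint of~\eqref{eq:N}.

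(ii) A recurrent subset would give an infinite run with all its
transitions in $\Rat(\cQ_\omega)$. On this run $g$ is constant and
$h_t=2^th_0$. By Lemma~\ref{lem:embed}, each
$(\vec s_{t+1}-\vec s_t)/h_t$ is a rational unbounded state of $\cN$.
By Lemma~\ref{lem:init}(i), its $\vec z$-part is $\vec z^*$. Let
$\theta^*>0$ be the second coordinate of $\vec z^*$. Then
\[
\theta_{t+1}-\theta_t=2^th_0\theta^*,\qquad
\theta_t=\theta_0+(2^t-1)h_0\theta^* .
\]
The row $\theta'-\theta/B\le0$ of $\cN$ appears in $\cQ$ as
$\theta_{t+1}-\theta_t-\theta_t/B\le g$. Its left-hand side is
$(1-1/B)2^th_0\theta^*$ plus a constant, so it fails for large $t$.
\end{proof}

By (i) and (ii), each of these loops refutes (Q1) over the rationals.
If the machine signals infinitely often, the rational limit is empty
and the loop refutes (Q2). Otherwise the rational limit is nonempty
and not recurrent, and the loop refutes (Q3).

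The theorem also rules out exact acceleration of the algorithm over
the rationals. No procedure can compute, for every loop, a description
of $\Rat(\cQ_\omega)$ in a formalism with decidable emptiness. Since a
$\Pi^0_2$-complete set is neither recursively enumerable nor the
complement of such a set, there is not even a sound and complete
system of effectively checkable certificates for emptiness, or for
nonemptiness.

\section{Cases in which the limit is conclusive}\label{sec:pos}

We show here that the failures found above are the only ones among
(Q1)--(Q3). We treat the reals first, since the argument for the
rationals starts from a real run.

\subsection{Loops over the reals}

A state may have an unbounded set of successors, so a diagonal
argument alone does not turn long runs into an infinite one. Wang and
Tan~\cite{WT} proved the required compactness property over the
integers; see also~\cite[Lemma 7]{ZZG}. The following real version
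uses their idea of repairing violated rows by homogeneous runs.

\begin{lemma}\label{lem:compact}
Every unbounded state of an SLC loop starts an infinite real run.
\end{lemma}

\begin{proof}
Let $\vec a$ be unbounded. For a sequence $\vec x$ of states, put
$\ell_{i,t}(\vec x)=(A\vec x_t+A'\vec x_{t+1})[i]$. Call a finite
sequence $\vec r$ a \emph{null run} if $\vec r_0=\vec0$ and
$\ell_{i,t}(\vec r)\le0$ wherever this is defined. Let $t_i$ be the
least $t$ such that there are arbitrarily long null runs with
$\ell_{i,t}<0$, and let $t_i=\infty$ if there is no such $t$. For
$t<t_i$ there is thus a number $k(i,t)>t$ such that $\ell_{i,t}$
vanishes on all null runs of length at least $k(i,t)$.

\emph{Step 1: there is an infinite sequence $\vec x$ with
$\vec x_0=\vec a$ and $\ell_{i,t}(\vec x)\le\vec c[i]$ whenever
$t<t_i$.}
The runs of length $k(i,t)$ from $\vec a$ form a nonempty polyhedron,
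whose recession cone consists of the null runs of that length. So
$\ell_{i,t}$ is bounded on it. Take runs $\vec x^{(k)}$ of length $k$
from $\vec a$. Along a diagonal subsequence, each
$\ell_{i,t}(\vec x^{(k)})$ with $t<t_i$ converges to a number
$\bar\ell_{i,t}\le\vec c[i]$. Consider the equations
\[
\vec x_0=\vec a,\qquad \ell_{i,t}(\vec x)=\bar\ell_{i,t}\quad(t<t_i).
\]
Every finite linear dependence among their left-hand sides also holds
among their right-hand sides, as we see by evaluating at
$\vec x^{(k)}$ and passing to the limit. The right-hand sides
therefore define a linear functional on the span of the left-hand
sides. Extend it to all linear forms in finitely many of the unknowns.
Its values on the unknowns themselves solve the equations.

\emph{Step 2: there is an infinite sequence $\vec r$ with
$\vec r_0=\vec0$, $\ell_{i,t}(\vec r)=0$ for $t<t_i$, and
$\ell_{i,t_i}(\vec r)<0$ whenever $t_i$ is finite.}
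Let $T$ exceed all finite $t_i$. Choose $k\ge T+n$ such that
$k\ge k(i,t)$ for all $i$ and all $t<\min(t_i,T+n)$. For each finite
$t_i$, take a null run of length $k$ with $\ell_{i,t_i}<0$, and let
$\vec r$ be their sum (zero if there are none). It has the required
properties for $t<T+n$. Let $H$ be the linear relation specified by
$(A\vec x+A'\vec x')[i]=0$ for the rows with $t_i=\infty$. Then
$\vec r_T$ starts an $H$-run of length $n$. By Lemma~\ref{lem:linear},
we can replace the part of $\vec r$ from time $T$ on by an infinite
$H$-run from $\vec r_T$.

\emph{Step 3: repair.}
Let $\vec r^{[d]}$ be $\vec r$ preceded by $d$ zero states. Then
$\ell_{i,t}(\vec r^{[d]})$ is zero for $t<t_i+d$ and negative for
$t=t_i+d$. Choose numbers $\beta_0,\beta_1,\dots$ in turn, with
$\beta_d$ so large that $\vec x+\sum_{j\le d}\beta_j\vec r^{[j]}$
satisfies row $i$ at time $t_i+d$ for every finite $t_i$. Later terms
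do not affect these constraints, and no term affects those of Step~1.
The sum $\vec x+\sum_d\beta_d\vec r^{[d]}$ has finitely many nonzero
terms at each time, and it is an infinite run from $\vec a$.
\end{proof}

In particular, every loop that terminates over $\reals$ has an
iteration bound over $\reals$, in contrast to Theorem~\ref{thm:bound}.

\begin{theorem}\label{thm:real}
An SLC loop $\cQ$ terminates over $\reals$ iff $\cQ_\omega=\emptyset$.
If $\cQ_\omega\ne\emptyset$, it is the largest monotonic recurrent set
over $\reals$.
\end{theorem}

\begin{proof}
Let $W$ be the set of unbounded states of $\cC$. It is a convex cone,
and by Lemma~\ref{lem:compact} each $\vec y\in W$ has a
$\cC$-successor $\vec y'\in W$. Let
$(\vec x,\vec x+\vec y)\in\cQ_\omega$, so that $(\vec x,\vec y)\in\cR$
and $\vec y\in W$. For all $\tau\ge0$,
\begin{equation}\label{eq:ray}
(\vec x,\vec y)+\tau(\vec y,\vec y')\in\cR
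\qquad\text{and}\qquad\vec y+\tau\vec y'\in W .
\end{equation}
By Lemma~\ref{lem:disp}, the whole ray $\vec x+\tau\vec y$ lies in
$\proj_{\vec x}(\cQ_\omega)$. Taking $\tau=1$ shows that a nonempty
$\cQ_\omega$ is recurrent. It is monotonic because an affine function
that is nonnegative on a ray cannot decrease along it. We already know
that it contains every monotonic recurrent set.

It remains to show that $\cQ_\omega\ne\emptyset$ if $\cQ$ does not
terminate. Take a run $\vec x$ as in Theorem~\ref{thm:kow}, and let
$\Sigma$ be the shift operator on sequences. Choose
$1=\nu_0\le\nu_1\le\dots\le\nu_r$ such that
$\prod_{i=0}^r(\Sigma-\nu_i)$ annihilates $\vec x$. Define
$\vec x^{(0)}=\vec x$ and
$\vec x^{(i+1)}=(\Sigma-\nu_i)\vec x^{(i)}$. Fix a row, let $s^{(0)}$
be its sequence of slacks, and define
$s^{(i+1)}=(\Sigma-\nu_i)s^{(i)}$. Since $\nu_0=1$, for $i\ge1$ the
number $s^{(i)}_t$ is the entry of
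$-(A\vec x^{(i)}_t+A'\vec x^{(i)}_{t+1})$ in that row.

We claim that each $s^{(i)}$ is eventually nonnegative. This holds for
$i=0$. Assume it for some $i\le r$ with $s^{(i)}\ne0$, the zero case
being trivial. The sequence $s^{(i)}$ is annihilated by
$\prod_{j\ge i}(\Sigma-\nu_j)$, so it is an exponential polynomial all
of whose bases are at least $\nu_i$. Its leading term is $at^k\mu^t$
with $a>0$. If $\mu>\nu_i$, the leading term of $s^{(i+1)}$ is
$a(\mu-\nu_i)t^k\mu^t$. If $\mu=\nu_i$, there is no other base, and
$s^{(i+1)}$ is zero (when $k=0$) or has leading term
$ak\mu\,t^{k-1}\mu^t$. This proves the claim.

Choose a time $T$ at which all $s^{(i)}$ of all rows are nonnegative,
and let $\vec g_i=\vec x^{(i)}_T$, so that $\vec g_{r+1}=\vec0$. As
$\vec x^{(i)}_{T+1}-\vec x^{(i)}_T=(\nu_i-1)\vec g_i+\vec g_{i+1}$, we
have
\[
(\vec g_0,\vec g_1)\in\cR,\qquad
(\vec g_i,\ (\nu_i-1)\vec g_i+\vec g_{i+1})\in\cC\quad(1\le i\le r).
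\]
Thus every point of the cone generated by
$\vec g_1,\dots,\vec g_{r+1}$ has a $\cC$-successor in that cone.
Hence $\vec g_1\in W$ and $(\vec g_0,\vec g_0+\vec g_1)\in\cQ_\omega$.
\end{proof}

Termination over $\reals$ is coNP-complete~\cite[Theorem 1]{ZZG}. So
it is NP-complete to decide whether $\cQ_\omega$ contains a point,
while it is $\Sigma^0_2$-complete to decide whether it contains a
rational point.

\subsection{Loops over the rationals}

Although $\Rat(\cQ_\omega)$ need not be recurrent, its transitions
still witness nontermination. The infinite run may have to leave the
limit.

\begin{theorem}\label{thm:sound}
Every transition of $\Rat(\cQ_\omega)$ starts an infinite rational run
of $\cQ$. In particular, $\Rat(\cQ_\omega)=\emptyset$ if $\cQ$
terminates over $\rats$.
\end{theorem}

\begin{proof}
Let $(\vec x_0,\vec x_1)\in\Rat(\cQ_\omega)$. Repeated use
of~\eqref{eq:ray} with $\tau=1$ extends it to an infinite real run
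$\vec x$. In the displacement representation, each transition is the
previous one plus a point of $\cC$, so no slack ever decreases. Call a
row \emph{tight} if its slack is always zero. There are $T\ge1$ and
$\varepsilon>0$ such that all other rows have slack at least
$\varepsilon$ from time $T$ on. We shall round $\vec x$ while keeping
equality in the tight rows.

Let $H$ be the linear relation specified by
$(A\vec x+A'\vec x')[i]=0$ for the tight rows, and let $V$ be the
space of states that start infinite $H$-runs. Let $U_k$ be the set of
states of $V$ that are reachable from $\vec0$ by an $H$-run of length
$k$. These subspaces increase, and $U_{k+1}$ is the set of successors
of $U_k$ that lie in $V$. Hence $U_k=U_n$ for all $k\ge n$.

Every $\vec d\in U_n$ starts an $H$-run of length $n$ that ends at
$\vec0$. To see this, follow an infinite run from $\vec d$ for $n$
steps, reaching some $\vec d'\in U_n$, and subtract a run of length
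$n$ from $\vec0$ to $\vec d'$. Choose such \emph{return runs} for a
basis of $U_n$ and extend linearly. Then, for some constant $\kappa$,
all states on the return run of $\vec d$ have norm at most
$\kappa\|\vec d\|$. Fix $\eta>0$ so small that moving both states of a
transition by at most $(\kappa+1)\eta$ changes each slack by at most
$\varepsilon$.

Call a rational run $\tilde{\vec x}_0,\dots,\tilde{\vec x}_t$ of $\cQ$
\emph{good} if $t\ge T$, it begins with $\vec x_0,\vec x_1$, it has
equality in the tight rows, and its final error
$\vec d=\tilde{\vec x}_t-\vec x_t$ satisfies $\vec d\in V$ and
$\|\vec d\|\le\eta$. The errors form an $H$-run from $\vec0$, so in
fact $\vec d\in U_n$.

A good run exists. The runs of length $T+n$ that begin with
$\vec x_0,\vec x_1$ and have equality in the tight rows form a
rational polyhedron. Take a rational point of it within $\eta$ of the
corresponding prefix of $\vec x$, and drop its last $n$ states. The
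final error is in $V$ by Lemma~\ref{lem:linear}.

Every good run extends to a longer one. To
$\vec x_t,\dots,\vec x_{t+2n}$, add the return run of $\vec d$
followed by $n$ zero states. The result starts at $\tilde{\vec x}_t$
and has equality in the tight rows. Sequences with these two
properties form a rational affine space, so there is a rational one
within $\eta$ of the result. It is within $(\kappa+1)\eta$ of
$\vec x$, and hence is a run of $\cQ$. Its error at time $t+n$ has
norm at most $\eta$, and lies in $V$ by Lemma~\ref{lem:linear}.
Appending its first $n$ transitions therefore gives a good run.
Repeating this step yields the infinite rational run.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined what the multiphase algorithm achieves in the
limit. Over the reals the limit characterizes termination, and is the
largest monotonic recurrent set whenever it is nonempty. Over the
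rationals it is a sound but incomplete test for nontermination, and
its outcome is undecidable. The same construction separates rational
termination, which is decidable, from the existence of an iteration
bound, which is not. We do not know the least number of variables for
which either problem is undecidable. Our reduction also leaves open
whether the existence of a monotonic recurrent set over the rationals
is decidable, since none of its loops has one.

The questions studied here come from~\cite{BDG}, where it is observed
that for deterministic loops termination implies an empty limit, and a
nonempty limit is a monotonic recurrent set. The rational case of (Q1)
reappears as Open Problem~12 of the survey~\cite{BGOW}, which also
discusses unbounded states. Zhao, Zhao and Gan~\cite{ZZG} announce
separate notes on the open problems of that survey. We have not seen
these notes, and claim no priority for the bare yes-or-no answers or
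for Example~\ref{ex:fib}. The main contributions of this article are
Theorems~\ref{thm:bound} and~\ref{thm:limit}.

The closest complexity results are also in~\cite{ZZG}. They include
$\Pi^0_2$-completeness of termination over the integers, and
$\Sigma^0_2$-completeness of linear ranking relative to a given set of
initial states. Our lower bounds use neither integer variables nor a
given initial set. In that setting, \cite{ZZG} proves that
termination, the existence of a \mlrf, and the existence of a
\emph{constant} iteration bound are all coNP-complete, and~\cite{KOW}
gives classes of ranking functions that are complete for termination.
By Theorem~\ref{thm:bound}, no effectively checkable class of
witnesses is sound and complete for iteration bounds over the
rationals.

Several ingredients of the proofs have earlier sources.
Braverman~\cite{Bra} used an irrational eigenline to separate real
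from rational termination; Lemma~\ref{lem:init} turns this phenomenon
into an initial condition. Simulating machines by piecewise affine
maps on digit expansions is classical~\cite{KCG}. Monniaux~\cite{Mon}
placed configurations along a parabola to keep them apart under convex
hulls, and the self-similarity of squaring under an expanding map
underlies a construction of Yarotsky~\cite{Yar}. Both ideas are
relevant to Lemma~\ref{lem:mix}. The vectors $\vec g_i$ in the proof
of Theorem~\ref{thm:real} form a geometric nontermination argument in
the sense of Leike and Heizmann~\cite{LH}, whose connection with
monotonic recurrent sets was noted in~\cite{BDG}. Finally, the
rounding technique of Theorem~\ref{thm:sound}, which drives errors
back to zero in a bounded number of steps, also appears in~\cite{WT}.

\end{document}
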